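# Bounded Thrust Powered Descent with Priority to the Weight: The Sharp Thrust Penalty of a Single-Inflection Altitude Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Nataf and Shaferman obtain analytical ground-collision avoidance under bounded thrust by giving the vertical channel full priority. This paper determines how much of the resulting loss can be recovered while keeping the property behind their guarantee: an altitude that is first concave and then convex. The model is a point mass over flat ground in uniform gravity, with a fixed final time, a maximum thrust above the weight, and no minimum thrust. A guidance law is derived that gives priority only to the weight. Let $2\delta$ be the range, over the flight, of the largest thrust tilt compatible with level flight. For a known mass history, the law lands from every interior point of the set of states that admit any collision-free landing with $\cos\delta$ times the maximum thrust. Its control effort is at most $1/\cos^2\delta$ times that of any such landing, so for constant mass it is exactly optimal. The landing guarantee also holds under the rocket equation if the propellant suffices for a full-thrust burn. For the lander of Nataf and Shaferman, $1-\cos\delta<0.42\%$. Conversely, no law with a concave-convex altitude can guarantee a factor above $\cos\delta$ for all mass histories with a given range. As $\delta\to0$, the loss $\delta^2/2$ is asymptotically sharp even for nonincreasing masses, and a loss of $(1/9-o(1))\delta^2$ is unavoidable under the rocket equation.

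## I. Introduction

A powered-descent guidance law must bring a lander to rest at its landing site without exceeding the available thrust or passing below the surface. Laws with an explicit command and an analytical safety guarantee are attractive for onboard use. It is therefore useful to know how much performance such a guarantee must cost.

E-guidance [1] commands a thrust acceleration that is affine in time, and it minimizes the control effort in uniform gravity [2]. Its altitude is a cubic. For an initial altitude $h$, descent rate $v$, and final time $t_f$, the cubic stays above the ground if $vt_f<3h$ [3]. These results assume unlimited thrust.

Thrust and altitude constraints can be imposed together by numerical convex optimization [4]. For terminal costs such as propellant or time, Leparoux, Hérissé, and Jean [5] derived the structure of the constrained optimum. For constant mass, they showed that each maximum- or minimum-thrust arc contains at most one ground contact or boundary interval. Frenkel and Shaferman [6] solved the minimum-effort problem with planar path constraints but no thrust bound. On a constraint, their controller cancels the normal component of gravity. Azaryahu and Shaferman [7] treated a related scalar problem with a control bound but no path constraint.

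The closest work is the Optimal Bounded Powered Descent Guidance (OBPDG) of Nataf and Shaferman [8]. It flies the vertical cubic unchanged and leaves the remaining thrust to the horizontal channel, so the condition $vt_f<3h$ survives saturation. However, its optimality is relative to this allocation. The final time is capped, the cubic must fit within the thrust bound, and the distance from the best collision-free landing is not quantified.

The present paper starts from the observation that the cubic is safe only because of its shape: it is concave and then convex. This shape can be enforced by giving priority to the weight alone. The resulting law, Weight-Priority Descent Guidance (WPDG), is explicit in six costates and one switching time, and it allows any final time. Three results are proved for the model of Sec. II, where $\delta$ is defined.

1. For a known mass history, WPDG lands from the interior of the collision-free landing set of an engine weaker by the factor $\cos\delta$. Its effort is within the factor $1/\cos^2\delta$ of the best possible with that engine (Theorem 1).
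2. The landing guarantee persists under the rocket equation, with no mass approximation, when the propellant suffices for a full-thrust burn (Theorem 2).
3. No law with a concave-convex altitude improves on $\cos\delta$ over all known mass histories with a given range. Under the rocket equation, the order $\delta^2$ of the loss cannot be improved (Theorem 3).

By comparison, in constant-mass examples with a common final time, OBPDG needs $5/3$ times the necessary thrust, or more than $1.38$ times the minimum effort.

Several of the tools are standard. Truncating an affine multiplier to enforce a shape is familiar from constrained interpolation [9]. The state constraint is adjoined with a nonnegative measure as in [10], and the existence argument is that of Hartman and Stampacchia [11]. The new step is an explicit multiplier for the ground constraint that is valid for all masses in the given range.

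Sections II and III give the models and the problem. The law is derived in Sec. IV and extended to the rocket equation in Sec. V. Section VI contains the lower bounds and the comparison with OBPDG, and Sec. VII concludes. Two technical estimates are deferred to the Appendices.

## II. Models Derivation

The origin is at the landing site. The unit vector $\mathbf e$ points upward, opposite to the convention of [8], and $z=\mathbf r\cdot\mathbf e$ is the altitude. The equations of motion are

$$
\dot{\mathbf r}=\mathbf V,\qquad \dot{\mathbf V}=\mathbf u-g\mathbf e,\qquad \|\mathbf u\|\le U(t)=\frac{T_{\max}}{m(t)}. \tag{1}
$$

We write $h=z(0)$ and $v=-\dot z(0)$.

Two mass models are used. In the *known-mass model*, on which the derivation in [8] rests, $U$ is a given measurable function. In the *rocket model*, $\dot m=-m\|\mathbf u\|/c$ and $m(0)=m_0$, where $c$ is the exhaust velocity. Throughout,

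$$
0<g<U_0\le U(t)\le U_1 . \tag{2}
$$

In level flight, where $u_z=g$, the largest horizontal acceleration is $s=\sqrt{U^2-g^2}$. The corresponding tilt from the vertical is $\arccos(g/U)$. Define

$$
\theta_i=\arccos\frac{g}{U_i},\qquad \bar\theta=\frac{\theta_0+\theta_1}{2},\qquad \delta=\frac{\theta_1-\theta_0}{2},\qquad \eta=\cos\delta . \tag{3}
$$

For constant mass we take $U_0=U_1$, so that $\eta=1$.

## III. Optimization Problem Formulation and Coordinate Change

### A. Optimization Problem Formulation

Fix $t_f>0$. A *landing* is a bounded measurable control whose trajectory ends at $\mathbf r(t_f)=\mathbf V(t_f)=\mathbf 0$. This is the hard-constraint limit of the formulation in [8], and OBPDG is understood in that limit, without polynomial approximation errors.

A landing is *safe* if $z\ge0$ on $[0,t_f]$. Its effort is

$$
\mathcal J[\mathbf u]=\frac12\int_0^{t_f}\|\mathbf u\|^2\,dt . \tag{4}
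$$

Let $\mathcal L(U)\subset\mathbb R^6$ be the set of initial states of safe landings with $\|\mathbf u\|\le U$.

A landing is *single-inflection* if $h\ge0$ and, for some $t_c\in[0,t_f]$,

$$
u_z\le g\ \text{ a.e. on }[0,t_c),\qquad u_z\ge g\ \text{ a.e. on }[t_c,t_f]. \tag{5}
$$

Such a landing is safe. On $[t_c,t_f]$ the altitude is convex and lies above its terminal tangent $z=0$. On $[0,t_c]$ it is concave with nonnegative end values.

The OBPDG cubic has affine $\ddot z$, with

$$
\ddot z(0)=\frac{4vt_f-6h}{t_f^2},\qquad \ddot z(t_f)=\frac{6h-2vt_f}{t_f^2}. \tag{6}
$$

It is therefore single-inflection whenever $h\ge0$ and $vt_f<3h$.

Let $\mathcal L_1(U)\subset\mathcal L(U)$ be the set of initial states of single-inflection landings with $\|\mathbf u\|\le U$. This set is closed. Indeed, any sequence of such controls has a weakly convergent subsequence along which $t_c$ converges, and the pointwise convex constraints pass to the limit.

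### B. Coordinate Change

Integrating backward from touchdown, every control is a landing from exactly one state $\mathbf x_0[\mathbf u]=(\mathbf r(0),\mathbf V(0))$, given by

$$
\mathbf r(0)=\int_0^{t_f}t\,(\mathbf u-g\mathbf e)\,dt,\qquad \mathbf V(0)=-\int_0^{t_f}(\mathbf u-g\mathbf e)\,dt . \tag{7}
$$

For $\boldsymbol\lambda=(\boldsymbol\lambda_r,\boldsymbol\lambda_V)\in\mathbb R^6$, define the primer $\mathbf p(t)=t\boldsymbol\lambda_r-\boldsymbol\lambda_V$. Denote its horizontal part by $\mathbf q$ and its vertical part by $p_z$. Then

$$
\boldsymbol\lambda\cdot\mathbf x_0[\mathbf u]=\int_0^{t_f}\mathbf p\cdot(\mathbf u-g\mathbf e)\,dt . \tag{8}
$$

## IV. Guidance Law Derivation

This section uses the known-mass model.

### A. General Solution

Given $t_c$, let $K(t)$ be the part of the ball $\|\mathbf u\|\le U(t)$ on which $u_z\le g$ if $t<t_c$, and on which $u_z\ge g$ if $t\ge t_c$. The WPDG command $\mathbf u(t)$ is the point of $K(t)$ nearest to $\mathbf p(t)$. Equivalently, it attains

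$$
H(t)=\max_{\mathbf u\in K(t)}\Big\{\mathbf p\cdot(\mathbf u-g\mathbf e)-\tfrac12\|\mathbf u\|^2\Big\}. \tag{9}
$$

If the maximizer has $u_z\ne g$, it is a local maximizer over the whole ball, and hence a global one. Writing $\operatorname{sat}_a$ for the projection onto the ball of radius $a$, we obtain

$$
\mathbf u=\begin{cases}\operatorname{sat}_{U}(\mathbf p), & \operatorname{sat}_{U}(\mathbf p)\in K(t),\\[2pt] \big(\operatorname{sat}_{s}(\mathbf q),\,g\big), & \text{otherwise.}\end{cases} \tag{10}
$$

The first branch treats all axes alike. The second is the allocation rule of [8], with the weight as the only vertical demand. Equation (5) holds by construction.

### B. Switching Time

Define

$$
\Psi(t)=\max\{g,\ \|\mathbf q(t)\|\cot\bar\theta\},\qquad D=p_z-\Psi,\qquad \chi(\boldsymbol\lambda,t_c)=\max_{0\le t\le t_c}D(t). \tag{11}
$$

Since $\mathbf q$ is affine, $\Psi$ is convex and $D$ is concave. A pair $(\boldsymbol\lambda,t_c)$ is called *consistent* if

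$$
\chi\le0\ \text{ when }t_c>0,\qquad \chi\ge0\ \text{ when }t_c<t_f . \tag{12}
$$

Let $t_1$ be the first time in $[0,t_f]$ at which $D\ge0$, with $t_1=\infty$ if there is none. It is found from one linear and one quadratic inequality. The choice $t_c=\min\{t_1,t_f\}$ is always consistent. Every consistent pair satisfies

$$
D\le0\ \text{ on }[0,t_c),\qquad t_1\le t_c\ \text{ if }t_c<t_f . \tag{13}
$$

A *WPDG solution* for the initial state $\mathbf x$ is a control (10), generated by a consistent pair, with $\mathbf x_0[\mathbf u]=\mathbf x$.

### C. Comparison with an Arbitrary Safe Landing

The following inequality compares level flight with any command available to the weaker engine.

**Lemma 1.** *Let $U\in[U_0,U_1]$, $\mathbf q\in\mathbb R^2$, $\rho=\|\mathbf q\|$, and $\Psi=\max\{g,\rho\cot\bar\theta\}$. Every $\mathbf b\in\mathbb R^3$ with $\|\mathbf b\|\le U$ satisfies*

$$
(\mathbf q,\Psi)\cdot(\eta\mathbf b-g\mathbf e)-\tfrac12\|\mathbf b\|^2\ \le\ F(\rho):=\max_{0\le\xi\le s}\Big\{\rho\xi-\tfrac12(\xi^2+g^2)\Big\}. \tag{14}
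$$

*Proof.* Let $G(\rho)$ be the maximum of the left side over $\mathbf b$, and let $\bar\rho=g\tan\bar\theta$.

Suppose first that $\rho\ge\bar\rho$. Then $(\rho,\Psi)=R(\sin\bar\theta,\cos\bar\theta)$ with $R\ge g/\cos\bar\theta$, and

$$
G=\eta Ry-\tfrac12y^2-g\Psi,\qquad y=\min\{U,\eta R\}.
$$

Because $\cos\bar\theta=\cos(\theta_0+\delta)\le\eta\cos\theta_0$, we have $\eta R\ge U_0$. Hence $y\in[U_0,U]$, and $y=g/\cos\theta$ for some $\theta\in[\theta_0,\theta_1]$. The value $\xi=g\tan\theta$ satisfies $\xi\le s$, $\xi^2+g^2=y^2$, and

$$
\rho\xi+g\Psi=Ry\cos(\theta-\bar\theta)\ge\eta Ry .
$$

Therefore $G\le\rho\xi-y^2/2\le F$.

Suppose next that $\rho\le\bar\rho$, so that $\Psi=g$. If $\rho\le s$, dropping the bound on $\mathbf b$ gives

$$
G\le\tfrac12\eta^2(\rho^2+g^2)-g^2\le\tfrac12(\rho^2-g^2)=F .
$$

Only the interval $[s,\bar\rho]$ remains, when $s<\bar\rho$. There $F$ is affine, $G$ is convex, and $G\le F$ has been shown at both ends. ∎

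Fix a consistent pair. Define the modified primer $\tilde{\mathbf p}=(\mathbf q,P)$ by

$$
P=p_z\ \text{ for }t<t_1,\qquad P=\max\{p_z,\Psi\}\ \text{ for }t\ge t_1 . \tag{15}
$$

The function $(-D)_+$ is convex and nonnegative, and it vanishes at $t_1$ when $t_1$ is finite. Thus $P-p_z$ is convex, nondecreasing, Lipschitz, and zero at $t=0$. It can therefore be written as $\int(t-\tau)_+\,d\mu(\tau)$ for a finite measure $\mu\ge0$ on $[0,t_f]$.

For a landing $\mathbf w$ with altitude $z$, integration by parts gives $\int_0^{t_f}(t-\tau)_+\ddot z\,dt=z(\tau)$. By Eq. (8), every safe landing $\mathbf w$ then satisfies

$$
\int_0^{t_f}\tilde{\mathbf p}\cdot(\mathbf w-g\mathbf e)\,dt=\boldsymbol\lambda\cdot\mathbf x_0[\mathbf w]+\int z\,d\mu\ \ge\ \boldsymbol\lambda\cdot\mathbf x_0[\mathbf w]. \tag{16}
$$

We next show that, for all $t<t_f$ and $\|\mathbf b\|\le U(t)$,

$$
\tilde{\mathbf p}\cdot(\eta\mathbf b-g\mathbf e)-\tfrac12\|\mathbf b\|^2\le H(t). \tag{17}
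$$

There are two cases.

*Case 1: $(P-\Psi)(\eta b_z-g)\le0$.* Replacing $P$ by $\Psi$ does not decrease the left side, which is then at most $F$ by Lemma 1. Moreover $F\le H$, because $K(t)$ contains every admissible command with $u_z=g$.

*Case 2: $(P-\Psi)(\eta b_z-g)>0$.* Here $P\neq\Psi$, so $P=p_z$, and $\eta b_z-g$ has the sign of $D(t)$. If $D(t)>0$, Eq. (13) gives $t\ge t_c$. If $D(t)<0$, then $P=p_z$ forces $t<t_1$, and Eq. (13) gives $t<t_c$. Either way $\eta\mathbf b\in K(t)$. Equation (17) follows from Eq. (9) and $\|\eta\mathbf b\|\le\|\mathbf b\|$.

Now let $\mathbf w$ be any safe landing with $\|\mathbf w\|\le\eta U$. Substituting $\mathbf b=\mathbf w/\eta$ into Eq. (17), integrating, and using Eqs. (8) and (16) yields

$$
\boldsymbol\lambda\cdot\mathbf x_0[\mathbf w]-\eta^{-2}\mathcal J[\mathbf w]\ \le\ \boldsymbol\lambda\cdot\mathbf x_0[\mathbf u]-\mathcal J[\mathbf u]. \tag{18}
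$$

### D. Existence of the Open-Loop Controller

**Lemma 2.** *Let $\mathbf X:\mathbb R^6\times[0,t_f]\to\mathbb R^6$ be continuous, and let $\mathbf x$ be an interior point of a set $A$. Suppose there is a constant $C$ such that $\boldsymbol\lambda\cdot\mathbf X(\boldsymbol\lambda,t_c)\ge\boldsymbol\lambda\cdot\mathbf x'-C$ for all consistent pairs and all $\mathbf x'\in A$. Then $\mathbf X=\mathbf x$ at some consistent pair.*

*Proof.* Let $A$ contain the closed ball of radius $\varepsilon$ about $\mathbf x$. Consistent pairs then satisfy $\boldsymbol\lambda\cdot(\mathbf X-\mathbf x)\ge\varepsilon\|\boldsymbol\lambda\|-C$. Choose $R>C/\varepsilon$, and let $\Pi$ be the projection onto $[0,t_f]$. By Brouwer's theorem, the continuous map

$$
(\boldsymbol\lambda,t_c)\mapsto\big(\operatorname{sat}_R(\boldsymbol\lambda+\mathbf x-\mathbf X),\ \Pi(t_c-\chi)\big)
$$

has a fixed point with $\|\boldsymbol\lambda\|\le R$.

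The second component gives Eq. (12), so the fixed point is consistent. The first gives $\mathbf x-\mathbf X=\nu\boldsymbol\lambda$, where $\nu\ge0$, and $\nu=0$ unless $\|\boldsymbol\lambda\|=R$. If $\|\boldsymbol\lambda\|=R$, then $-\nu R^2\ge\varepsilon R-C>0$, which is impossible. ∎

The map $\mathbf X=\mathbf x_0[\mathbf u]$ is continuous by dominated convergence. By Eq. (18), Lemma 2 applies with $A=\mathcal L(\eta U)$ and $C=U_1^2t_f/2$. This proves part (a) below. Part (b) is Eq. (18) with equal initial states.

**Theorem 1.** *Consider the known-mass model under Eq. (2), with any $t_f>0$. Let $\mathbf x$ be an interior point of $\mathcal L(\eta U)$.*

*(a) A WPDG solution $\mathbf u$ for $\mathbf x$ exists. It is a single-inflection landing with $\|\mathbf u\|\le U$.*

*(b) Every such solution satisfies $\mathcal J[\mathbf u]\le\eta^{-2}\mathcal J[\mathbf w]$ for every safe landing $\mathbf w$ from $\mathbf x$ with $\|\mathbf w\|\le\eta U$.*

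*(c) If the mass is constant, $\mathbf u$ is the unique minimum-effort safe landing from $\mathbf x$ under the bound $U$, and it is continuous in time.*

*Proof of (c).* Optimality is part (b) with $\eta=1$. Uniqueness holds because $\mathcal J$ is strictly convex and the constraints are convex.

The command can jump only at $t_c$. An interior state has $h>0$, so by Eq. (7) the inequality $u_z\le g$ cannot hold throughout. In particular, $t_c<t_f$.

For constant $U$, the quantity $[\operatorname{sat}_U\mathbf p]_z-g$ has the sign of $D$. Both are negative when $p_z\le0$. For $p_z>0$, the claim follows from $[\operatorname{sat}_U\mathbf p]_z=\min\{p_z,\ Up_z/\|\mathbf p\|\}$ and $g=U\cos\bar\theta$.

If $t_c>0$, then $\chi=0$. Were $D(t_c)<0$, concavity would give $D<0$ on $[t_c,t_f]$, and $u_z\le g$ would hold throughout. Hence $D(t_c)=0$, and both one-sided limits of $\mathbf u$ equal $\operatorname{sat}_U\mathbf p(t_c)$. ∎

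**Remark 1.** For variable mass, the command may jump at $t_c$. For any mass, if $u_z=g$ on a final interval, the lander completes the approach at zero altitude, as on the constrained arcs of [6]. Where clearance is required, the origin should be placed at a gate above the site.

## V. Implementation with the Exact Mass

In the rocket model, assume that $T_{\max}>m_0g$ and that the propellant suffices for a full-thrust burn of duration $t_f$. Every flight then satisfies

$$
U(t)\le U^*(t):=\frac{T_{\max}}{m_0-T_{\max}t/c}. \tag{19}
$$

Take $U_0=U^*(0)$ and $U_1=U^*(t_f)$ in Eq. (3). The switching rule depends on the mass only through the constant $\bar\theta$. Equation (10) can therefore be evaluated with the current mass, by integrating

$$
\dot U=U\|\mathbf u\|/c,\qquad U(0)=U_0 . \tag{20}
$$

No fitted mass history is needed.

On each side of $t_c$, the projection $\mathbf u$ is continuous in $(\mathbf p,U)$ and 1-Lipschitz in $\mathbf p$. Its norm is a continuous selection of $\min\{U,\|\mathbf p\|\}$ and $\min\{U,\sqrt{\|\mathbf q\|^2+g^2}\}$, so it is 1-Lipschitz in $U$. Equation (20) thus has a unique solution, with $U_0\le U\le U^*$. By Gronwall's inequality, this solution depends continuously on $(\boldsymbol\lambda,t_c)$, and so does $\mathbf x_0[\mathbf u]$.

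A competing flight may burn propellant faster than WPDG and gain acceleration by being lighter. Appendix A shows that this advantage is bounded: for all consistent pairs,

$$
\|\tilde{\mathbf p}(t)\|\,\big(U^*(t)-U(t)\big)\le C_1\qquad(t<t_f), \tag{21}
$$

with $C_1$ independent of the pair.

Let $\mathbf w$ be a safe landing with $\|\mathbf w\|\le\eta U^*$. Applying Eq. (17) to $\mathbf b=\mathbf wU/(\eta U^*)$ gives

$$
\tilde{\mathbf p}\cdot(\mathbf w-g\mathbf e)\le\mathbf p\cdot(\mathbf u-g\mathbf e)+\tfrac12U_1^2+C_1 .
$$

Integrating and using Eqs. (8) and (16), we see that Lemma 2 applies with $A=\mathcal L(\eta U^*)$. A rocket with the same $m_0$ and $c$, and with maximum thrust $\eta T_{\max}$, obeys $\|\mathbf w\|\le\eta U^*$. This proves the following result.

**Theorem 2.** *Consider the rocket model under the assumptions of this section. Let $\mathbf x$ be an interior point of the set of states from which the same vehicle, with maximum thrust $\eta T_{\max}$, can land safely at $t_f$. Then some consistent pair in Eqs. (10) and (20) gives a single-inflection landing from $\mathbf x$ with thrust at most $T_{\max}$.*

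**Remark 2.** Theorem 1(b) applies to the resulting mass history regarded as known, which is the sense of optimality used in [8]. No effort comparison between different mass histories is claimed. As in [8], the parameters must be found numerically. Theorem 2 guarantees a root, but not the convergence of a particular solver.

## VI. Performance Analysis

### A. Lower Bounds for All Single-Inflection Laws

Call a factor $\eta'$ *unattainable* if there is a nonempty open set of initial states, all with $h>0$ and $vt_f<3h$, from which:

- a safe landing exists with maximum thrust $\eta'T_{\max}$, and
- no single-inflection landing exists with maximum thrust $T_{\max}$.

The obstruction is a *hop*, meaning a safe landing with $h=v=0$. A single-inflection landing with $h=v=0$ cannot leave the ground. Concavity and safety give $z=0$ up to $t_c$, and convexity and safety give $z=0$ afterward. It therefore has $u_z=g$ and $u_x\le s$.

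Suppose that a hop $\mathbf w$ uses thrust at most $\eta''T_{\max}$ and satisfies

$$
\int_0^{t_f}Q\,(w_x-s)\,dt>0 \tag{22}
$$

for some affine function $Q\ge0$. In the rocket model, $s$ and $\mathcal L_1$ are formed here with $U^*$. By Eq. (7), $\int Qu_x\,dt$ is determined by the initial state. Hence $\mathbf x_0[\mathbf w]$ lies outside the closed set $\mathcal L_1$.

Now add to the hop the cubic trajectory that brings a small state with $h>0$ and $vt_f<3h$ to rest at the origin. The sum is safe, and in either mass model its thrust is uniformly close to that of $\mathbf w$. The initial states obtained in this way form an open set outside $\mathcal L_1$. Thus Eq. (22) makes every $\eta'>\eta''$ unattainable.

**Theorem 3.**

*(a) For any $g<U_0<U_1$, there is a known mass history satisfying Eq. (2) for which every $\eta'>\cos\delta$ is unattainable.*

*(b) Fix $\bar\theta$ and $0<\kappa<1/2$. For all sufficiently small $\delta>0$, there is a nonincreasing known mass history satisfying Eq. (2) for which $1-\kappa\delta^2$ is unattainable.*

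*(c) Fix $\bar\theta$ and $0<\kappa<1/9$. In the rocket model of Sec. V, the factor $1-\kappa\delta^2$ is unattainable for all sufficiently small $\delta>0$.*

*Proof.* For (a), the addition formulas give $\cos\theta_1<\eta\cos\bar\theta<\cos\theta_0$, that is,

$$
\eta U_0\cos\bar\theta<g<\eta U_1\cos\bar\theta .
$$

Let $U=U_0$ on an interval centered at $t_f/2$, and $U=U_1$ elsewhere. Choose the length of the interval so that $\eta U\cos\bar\theta$ has mean $g$. Set

$$
\mathbf w=\eta U(t)\,(\sin\bar\theta,\ 0,\ \cos\bar\theta).
$$

Then $\ddot z$ is symmetric about $t_f/2$, has zero mean, and has the sign sequence $+,-,+$. Hence $\mathbf w$ is a hop, and the mean of $w_x$ is $g\tan\bar\theta$.

At both values of $U$,

$$
s\sin\bar\theta+g\cos\bar\theta=U\cos\delta=\eta U .
$$

Averaging shows that the mean of $s$ is also $g\tan\bar\theta$. Multiplying $w_x$ by $1+\varepsilon$ therefore gives Eq. (22) with $Q=1$ and $\eta''=(1+\varepsilon)\eta$. Since $\varepsilon>0$ is arbitrary, (a) follows.

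Parts (b) and (c) are proved in Appendix B. ∎

Part (a) shows that the thrust factor of Theorem 1 is exactly the best possible. Its mass history is allowed by the known-mass model, but it is not monotone. Since $1-\cos\delta\sim\delta^2/2$, part (b) shows that monotonicity does not improve the leading term. For the rocket equation, the best coefficient of $\delta^2$ lies between $1/9$ and $1/2$, and its exact value is not determined here.

### B. Numerical Value of the Guarantee

The lander of [8] has $m_0=16400$ kg, $T_{\max}=56$ kN, $I_{sp}=300$ s, $g=1.615$ m/s², and $t_f=304$ s. A full-thrust burn leaves $10613$ kg, which gives the following values.

| $\theta_0$ | $\theta_1$ | $\delta$ | $\eta$ | $\eta^{-2}$ |
|---|---|---|---|---|
| $61.77^\circ$ | $72.18^\circ$ | $5.20^\circ$ | $0.99588$ | $1.0083$ |

For this vehicle and final time, the states landed by WPDG include the interior of the set from which any safe landing is possible with $0.42\%$ less thrust.

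### C. Comparison between OBPDG and WPDG

The following examples have constant mass, so WPDG is optimal by Theorem 1(c).

**Thrust.** Let $t_f=1$ and $g<1/3$. Consider the vertical landing with $u_z=-1$ on $[0,1/3)$ and $u_z=1$ afterward. By Eq. (7),

$$
h=\tfrac7{18}-\tfrac g2,\qquad v=\tfrac13-g,
$$

so $0<vt_f<3h$. The altitude is positive before $t_f$, and $\ddot z=1-g$ near $t_f$. Small cubic perturbations therefore remain safe, and the state is interior to $\mathcal L(U)$ for every $U>1$. WPDG lands with any such bound. By Eq. (6), the OBPDG vertical command ends at $g+6h-2v=5/3$.

A gap also occurs at the limiting final time $t_f=3h/v$ used to select $t_f$ in [8]. For a vertical descent, the cubic then requires $U\ge g+2v^2/(3h)$. Constant deceleration followed by hovering shows that WPDG needs only $U>g+v^2/(2h)$.

**Effort.** Let $U=1$, $t_f=2$, $g<1/3$, $\tau=t-1$, and $a=\sqrt2-1$. Consider

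$$
\mathbf u^{A}=\big(\operatorname{sgn}\tau\,\sqrt{1-\tau^2},\ 0,\ \tau\big),\qquad \mathbf u^{B}=\operatorname{sat}_1(\tau/a)\,\frac{(1,0,1)}{\sqrt2}.
$$

Both controls have $\int\mathbf u\,dt=\mathbf 0$ and $\int\tau\mathbf u\,dt=(2/3,0,2/3)$. They are single-inflection landings from the same initially rising state, with $h=2/3-2g$ and $v=-2g$. Their efforts are $1$ and $1-2a/3$, respectively.

Multiply the horizontal initial state by $1-\varepsilon$, so that OBPDG is strictly feasible in the horizontal channel. OBPDG uses $u_z=\tau$ and must satisfy

$$
\int_{-1}^{1}|\tau|\Big(\sqrt{1-\tau^2}-u_x\operatorname{sgn}\tau\Big)d\tau=\frac{2\varepsilon}{3}.
$$

The integrand is nonnegative. Hence $u_x\to u_x^A$ in measure as $\varepsilon\to0$, and the effort tends to $1$.

Scaling the horizontal part of $\mathbf u^B$ gives a safe landing from the same state with effort at most $1-2a/3$. Small perturbations on its unsaturated arc preserve safety and move the initial state in every direction, so the state is interior. The ratio of the OBPDG effort to the WPDG effort therefore has lower limit at least

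$$
\frac{3}{5-2\sqrt2}>1.38 .
$$

**Need for some priority.** Let $U=1$, $t_f=2$, and $g=0.8$. The control $\operatorname{sat}_1(\tau,0,1)$ is a saturated affine primer, so it minimizes the effort from its initial state when the ground is ignored. That state has

$$
h=v=2\big[\ln(1+\sqrt2)-0.8\big]>0,
$$

so $vt_f<3h$. Nevertheless, $u_z(t_f)=1/\sqrt2<g$, and the lander arrives from below the surface. Priority can thus be reduced to the weight, but it cannot simply be dropped.

## VII. Conclusions

Analytical ground-collision avoidance under bounded thrust does not require the vertical trajectory to be fixed in advance. Giving priority to the weight, with one switching time, preserves a concave-convex altitude for any final time.

For interior initial states, the resulting law is exactly optimal at constant mass. For a known variable mass it gives up at most the factor $\cos\delta$ in thrust, and no single-inflection law has a better worst-case factor over mass histories with the same range. Under the rocket equation, with propellant for a full-thrust burn, the same landing guarantee holds and its quadratic order is optimal. The exact coefficient in that case remains open, as does the effect of a minimum thrust or a binding propellant limit.

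## Appendix A: Bound on the Mass Advantage

This Appendix proves Eq. (21). Fix $t<t_f$. Let $E$ be the set of times in $[0,t]$ at which $\|\mathbf u\|<U$, and let $|E|$ be its measure. The derivative of $1/U-1/U^*$ is $(1-\|\mathbf u\|/U)/c$. Hence

$$
U^*(t)-U(t)\le U_1^2|E|/c . \tag{A1}
$$

We may assume $|E|>0$. An affine function bounded in norm by $M$ on $E$ has slope at most $2M/|E|$. It is therefore bounded by $3Mt_f/|E|$ on $[0,t_f]$.

On $E$, the command is interior to the ball, so it is the projection of $\mathbf p$ onto a half-space. Thus $\mathbf u_{xy}=\mathbf q$ on $E$, with $u_z=\min\{p_z,g\}$ before $t_c$ and $u_z=\max\{p_z,g\}$ afterward.

Put $B=U_1\max\{1,\cot\bar\theta\}$. On $E$ we have $\|\mathbf q\|\le U_1$ and $\Psi\le B$. Applying the affine bound to $\mathbf q$ shows that $\|\mathbf q(t)\|$ and $\Psi(t)$ are both at most $3Bt_f/|E|$.

If $P(t)=\Psi(t)$, the same bound holds for $|P(t)|$. Otherwise, either $t<t_1$, or $D(t)>0$ and concavity gives $D\ge0$ on $[t_1,t]$. In both cases $P=p_z$ on all of $[0,t]$. By Eq. (13), at the points of $E$,

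$$
-U_1\le u_z\le p_z\le\Psi\le B\quad\text{before }t_c,\qquad g\le\Psi\le P=p_z\le u_z\le U_1\quad\text{from }t_c\text{ on}.
$$

So $|p_z|\le B$ on $E$, and again $|P(t)|\le3Bt_f/|E|$.

It follows that $\|\tilde{\mathbf p}(t)\|\le6Bt_f/|E|$. Together with Eq. (A1), this gives Eq. (21) with $C_1=6BU_1^2t_f/c$.

## Appendix B: Hops with a Nonincreasing Mass

This Appendix proves Theorem 3(b) and (c). Rescale time and length so that $t_f=1$ and accelerations are unchanged. Consider bounds $U=g/\cos\theta(t)$ with

$$
\theta(t)=\bar\theta+\delta\varphi(t)+O(\delta^2)
$$

uniformly in $t$, where $\varphi$ is bounded and nondecreasing. Let $\bar\varphi$ and $\sigma^2$ be the mean and variance of $\varphi$ under the density $2t$ on $[0,1]$.

Fix $\kappa'<\sigma^2/2$, and let $\tilde U=(1-\kappa'\delta^2+O(\delta^3))U$. For small $\delta$, we construct a hop with $\|\mathbf w\|=\tilde U$ that satisfies Eq. (22) with $Q=t$.

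**Expansion.** Let $\zeta\ge0$ be independent of $\delta$, with bounded second derivative $y$ and with $\zeta=\dot\zeta=0$ at both ends. Put $\bar s=g\tan\bar\theta$, and set

$$
w_z=g+\delta\bar s\,y,\qquad w_y=0,\qquad w_x=\sqrt{\tilde U^2-w_z^2}.
$$

This is a hop with altitude $\delta\bar s\,\zeta$. Taylor expansion gives, uniformly in $t$,

$$
w_x-s=-\delta\bar s\,y\cot\theta-\frac{\delta^2\bar s}{\sin^2\bar\theta}\Big(\frac{y^2}{2}+\kappa'\Big)+O(\delta^3),\qquad \cot\theta=\cot\bar\theta-\frac{\delta\varphi}{\sin^2\bar\theta}+O(\delta^2).
$$

Since $\int_0^1ty\,dt=\zeta(0)=0$, it follows that

$$
\int_0^1t\,(w_x-s)\,dt=\frac{\delta^2\bar s}{2\sin^2\bar\theta}\left[\frac{\sigma^2}{2}-\kappa'-\int_0^1t\,(y-\varphi+\bar\varphi)^2\,dt\right]+O(\delta^3). \tag{B1}
$$

**Choice of the hop.** It remains to make the last integral small. Define

$$
Y(t)=\int_t^1(\tau-t)\big(\varphi(\tau)-\bar\varphi\big)\,d\tau .
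$$

Then $\ddot Y=\varphi-\bar\varphi$ is nondecreasing, and $Y(0)=Y(1)=\dot Y(1)=0$. The argument following Eq. (5) gives $Y\ge0$. Only the condition $\dot Y(0)=0$ is missing, and it is restored by a logarithmic cutoff.

Choose a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\varepsilon>0$, set

$$
\zeta(t)=Y(t)\,\beta\!\left(\frac{\ln t}{\ln\varepsilon}\right).
$$

This function is nonnegative, vanishes on $[0,\varepsilon^2]$, and equals $Y$ on $[\varepsilon,1]$. Since $Y=O(t)$, the difference $y-\ddot Y$ is $O(1)$ on $[0,\varepsilon^2]$ and $O\big(1+1/(t|\ln\varepsilon|)\big)$ on $[\varepsilon^2,\varepsilon]$. The last integral in Eq. (B1) is therefore $O(\varepsilon^2+1/|\ln\varepsilon|)$.

Fix $\varepsilon$ so that the bracket in Eq. (B1) is positive. Equation (22) then holds for all sufficiently small $\delta$.

**Part (b).** Take $\theta=\bar\theta+\delta\varphi$ with $\varphi=\operatorname{sgn}(t-1/\sqrt2)$. The mass is nonincreasing, and $\sigma^2=1$. Choose $\kappa'\in(\kappa,1/2)$ and $\tilde U=(1-\kappa'\delta^2)U$. The argument of Sec. VI.A shows that $1-\kappa\delta^2$ is unattainable.

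**Part (c).** Take $U=U^*$. Then $\cos\theta=g/U^*$ is affine in $t$, so $\varphi=2t-1$ and $\sigma^2=2/9$. Also $1/c=1/U_0-1/U_1=O(\delta)$.

Choose $\kappa'\in(\kappa,1/9)$. A rocket burning at the constant thrust $(1-\kappa'\delta^2)T_{\max}$ has an acceleration $\tilde U$ given by

$$
\frac{1-\kappa'\delta^2}{\tilde U}=\frac1{U^*}+\frac{\kappa'\delta^2t}{c}=\frac1{U^*}+O(\delta^3).
$$

This has the required form, so the hop above is an exact flight of that rocket. The argument of Sec. VI.A again shows that $1-\kappa\delta^2$ is unattainable. ∎
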